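# A Folding Criterion for Mann-Type and Halpern-Type Algorithms for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all iterative schemes whose step is a fixed finite formula built from convex combinations and $m$ nonexpansive mappings of a real Hilbert space. The mappings need not commute or be averaged. Such a formula is a labelled graph. For coefficients bounded away from zero, we prove that the Halpern-type iteration, under Wittmann's conditions, converges strongly to a solution of every consistent problem if and only if the graph folds to a point. The Mann-type iteration converges weakly to a solution of every such problem if and only if, in addition, an associated lattice equals $\mathbb Z^m$. Both tests take polynomial time. Under regularity assumptions they extend to vanishing coefficients. For constant coefficients and $m\ge2$, the worst-case residual of the $n$th iterate of every such convergent Mann-type scheme has exact order $n^{-1/4}$, whereas varying coefficients can destroy every uniform rate. The folded graph also determines which constant-coefficient schemes satisfy the Bauschke–Moursi range formula and the zero displacement theorem.

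*2020 Mathematics Subject Classification.* 47J26; 47H09; 65J15; 90C25.

*Keywords.* Split common fixed point problem, nonexpansive mapping, Mann-type algorithm, Halpern-type algorithm, graph folding.

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and put $\lambda=\|A\|^2$. The split feasibility problem of Censor and Elfving [7] asks for a point of one closed convex set whose image under $A$ lies in another. Its standard solver is Byrne's CQ algorithm [6]. Censor and Segal [8] replaced the two sets by fixed point sets and obtained the split common fixed point problem (SCFP):
$$\text{find } x\in Fix(T)\text{ with }Ax\in Fix(S).\tag{1}$$

For nonexpansive mappings, Wu and Postolache [24] studied the Mann-type algorithm
$$\begin{cases}y_n=x_n+\sigma A^*(S-I)Ax_n,\\ z_n=(1-\beta_n)y_n+\beta_nTy_n,\\ w_n=(1-\gamma_n)y_n+\gamma_nRy_n,\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nUw_n,\end{cases}\tag{2}$$
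where $0<\sigma\lambda<1$, and the Halpern-type algorithm
$$\begin{cases}y_n=Tx_n+(1-\beta_n)\delta A^*(S-I)ATx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{3}$$
Assuming consistency, they proved that (2) converges weakly to a solution of (1) that is also fixed by $R$ and $U$, provided the parameters stay away from $0$ and $1$. They proved strong convergence of (3) under conditions that include $\sup\beta_n<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

The step involving $A$ is a convex combination of the identity and a nonexpansive mapping (Lemma 2.1). Hence (2) and (3) belong to a large family of multi-step schemes, which are usually analysed one at a time; see [9, 14, 17, 22]. The closest general frameworks known to us are those of Combettes and Yamada [10] and Reich and Zalas [20]. They give sufficient conditions for schemes assembled from averaged or strongly quasi-nonexpansive mappings. For merely nonexpansive mappings, the shape of the formula matters. Compare
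$$x_{n+1}=\tfrac13(x_n+T_1x_n+T_2T_1x_n),\qquad x_{n+1}=\tfrac13(x_n+T_1x_n+T_1T_2x_n).\tag{4}$$
The first scheme converges weakly to a common fixed point whenever there is one. The second stays at $x=1$ if $T_1x=|x|$ and $T_2x=-x$ on $\mathbb R$.

In this paper we determine which formulas work. We attach two finite conditions to the graph of a formula, a folding condition (F) and a lattice condition (L).

- For regular coefficient sequences, the Mann-type iteration converges weakly to a solution, for all consistent data and all starting indices, exactly when the edges with nonsummable flow satisfy (F) and (L) (Theorem 3.1). This is the counterpart, for an arbitrary formula, of the condition $\sum\alpha_n(1-\alpha_n)=\infty$ of Groetsch [12] and Reich [19].
- Suppose the anchor weights satisfy Wittmann's conditions [23], and the ratio of each edge flow to the anchor weight is bounded or tends to infinity. Then the Halpern-type iteration solves every consistent problem exactly when the edges of the second kind satisfy (F) (Theorem 4.1).
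- For constant positive coefficients, $m\ge2$, and under (F) and (L), the worst-case last-iterate residual has order exactly $n^{-1/4}$. Switching between two coefficient vectors can destroy every uniform rate (Theorems 5.1 and 5.2). By contrast, Mann's iteration for one mapping has residual $O(n^{-1/2})$ whenever its parameters stay away from $0$ and $1$ [11].
- For constant positive coefficients, with every mapping used, the range formula of Bauschke and Moursi [4] holds exactly under (F). The analogue of Bauschke's zero displacement theorem [2] holds exactly when the folded graph is balanced (Theorems 6.1 and 6.2).

Our schemes have nonnegative coefficients and no memory, so inertial methods are not covered. The folding operation itself is classical. It is congruence closure [18], a one-sided form of Stallings folding [21].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $T_1,\dots,T_m:H\to H$ are nonexpansive, and $T_0=I$. Put
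$$\Gamma=\bigcap_{i=1}^m Fix(T_i),\qquad r(x)=\max_i\|x-T_ix\|.$$
The *data* $(H,T_1,\dots,T_m)$ are *consistent* if $\Gamma\ne\emptyset$. The letter $C$ denotes constants that may change from line to line. We use the following standard facts [3, 16, 25].

- **(P1)** If $T$ is nonexpansive, $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $Tq=q$.
- **(P2)** If $\Gamma\neq\emptyset$, $\lim\|x_n-p\|$ exists for all $p\in\Gamma$, and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.
- **(P3)** A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.
- **(P4)** If $T:H\to H$ is nonexpansive, then $\overline{\operatorname{ran}}(I-T)$ is convex.
- **(P5)** If $b_n\ge0$, $b_{n+1}\le(1-\alpha_n)b_n+\sigma_n$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and either $\sigma_n=o(\alpha_n)$ or $\sum|\sigma_n|<\infty$, then $b_n\to0$.

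We first recall the usual reduction of the SCFP to a common fixed point problem.

**Lemma 2.1.** *If $S:H_2\to H_2$ is nonexpansive, so is $\tilde S=I+\lambda^{-1}A^*(S-I)A$. If $A^{-1}(Fix(S))$ is nonempty, it equals $Fix(\tilde S)$.*

*Proof.* Put $b=(I-S)Ax-(I-S)Ax'$. Nonexpansiveness of $S$ gives $2\langle A^*b,x-x'\rangle\ge\|b\|^2$. Since $\|A^*b\|^2\le\lambda\|b\|^2$, expanding $\|x-x'-\lambda^{-1}A^*b\|^2$ proves the first claim. If $Ax'\in Fix(S)$ and $\tilde Sx=x$, then $A^*b=0$. Hence $b=0$ and $Ax\in Fix(S)$. The other inclusion is clear. □

Thus $I+\sigma A^*(S-I)A=(1-\sigma\lambda)I+\sigma\lambda\tilde S$. Every nonexpansive mapping arises as $\tilde S$ with $A=\sqrt\lambda\,I$. So our convergence theorems and our counterexamples both apply to split problems.

**Definition 2.2.** A *scheme* $G$ is a finite directed acyclic graph, with parallel edges allowed, having distinct vertices $\iota$ (input) and $o$ (output). Every vertex and edge must lie on a directed path from $\iota$ to $o$, and such a path is called a *route*. Each edge $e$ has a tail $e^-$, a head $e^+$ and a label $\ell(e)\in\{0,\dots,m\}$. We write $T_e=T_{\ell(e)}$, and $|G|$ for the number of edges. A *subscheme* is a nonempty union of routes.

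A *coefficient vector* $a$ consists of numbers $a_e\ge0$ with $\sum_{e^+=v}a_e=1$ for each $v\ne\iota$. It defines a nonexpansive mapping $W_a$ by
$$y_\iota=x,\qquad y_v=\sum_{e^+=v}a_eT_ey_{e^-},\qquad W_ax=y_o.\tag{5}$$

Walk backwards from $o$, choosing the incoming edge $e$ with probability $a_e$. This produces a random route. The *flow* $f_e$ is the probability that this route contains $e$. If $F_v$ is the probability that it visits $v$, then $f_e=a_eF_{e^+}$. Telescoping along the route gives, for every scalar or vector function $\phi$ on the vertices,
$$\sum_ef_e\big(\phi(e^+)-\phi(e^-)\big)=\phi(o)-\phi(\iota).\tag{6}$$
We put $\tau_i(a)=\sum_{\ell(e)=i}f_e$ for $1\le i\le m$.

For any family $z=(z_v)$ of points of $H$, the *gap* of $e$ is $g_e(z)=\|z_{e^+}-T_ez_{e^-}\|$. We write $g(z)=\max_eg_e(z)$.

**Definition 2.3.** The *folding* of $G$ is the smallest equivalence relation $\approx$ on its vertices such that

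1. $\iota\approx o$;
2. $e^-\approx e^+$ whenever $\ell(e)=0$;
3. if $\ell(e)=\ell(e')$ and $e^-\approx e'^-$, then $e^+\approx e'^+$.

The class of $v$ is denoted by $[v]$. For a path $P$, let $c(P)\in\mathbb Z^m$ count the occurrences of the labels $1,\dots,m$. Our two conditions are:

- **(F)** the folding has one class, and every label $1,\dots,m$ occurs;
- **(L)** the differences $c(P)-c(P')$, over all routes $P,P'$, generate the group $\mathbb Z^m$.

By convention, the empty graph fails (F).

Both conditions can be tested in polynomial time. The folding is obtained by merging classes until rules 1–3 hold. For (L), fix a path $P_v$ from $\iota$ to each $v$. The $|G|$ vectors $c(P_{e^-})+c(e)-c(P_{e^+})$ are differences of route counts, and their sum along a route $P$ is $c(P)-c(P_o)$. They therefore generate the lattice in (L), whose Hermite normal form is computable in polynomial time [15].

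**Lemma 2.4.** *Let $y$ be given by (5), and put $D=\sum_ef_eg_e(y)^2$. For every $p\in H$,*
$$\|W_ax-p\|^2-\|x-p\|^2+D=\sum_ef_e\big(\|T_ey_{e^-}-p\|^2-\|y_{e^-}-p\|^2\big).\tag{7}$$
*For $p\in\Gamma$ the right side is nonpositive. Moreover, for every family $z$,*
$$\|W_ax-z_o\|-\|x-z_\iota\|\le\sum_ef_e\big(\|T_ey_{e^-}-z_{e^+}\|-\|y_{e^-}-z_{e^-}\|\big)\le\sum_ef_eg_e(z).\tag{8}$$

*Proof.* At each $v\neq\iota$ we have
$$\|y_v-p\|^2=\sum_{e^+=v}a_e\big(\|T_ey_{e^-}-p\|^2-g_e(y)^2\big),\qquad \|y_v-z_v\|\le\sum_{e^+=v}a_e\|T_ey_{e^-}-z_v\|.$$
Multiply by $F_v$, sum over $v$, and apply (6). The remaining assertions follow from nonexpansiveness. □

The next lemma turns (F) and (L) into estimates. A *chain* is a sequence of families $z^j$, indexed by an interval of integers, with $z_o^j=z_\iota^{j+1}$.

**Lemma 2.5.** *There are constants $C$ and $M$, depending only on $G$, with the following properties.*

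*(a) If $v\approx w$, then $\|z_v-z_w\|\le C(g(z)+\|z_o-z_\iota\|)$ for every family $z$. Under (F), $r(z_\iota)$ satisfies the same bound.*

*(b) Under (F) and (L), every chain $(z^j)_{|j|\le M}$ satisfies*
$$\|z^0_o-z^0_\iota\|+r(z_\iota^0)\le C\max_{|j|\le M}g(z^j).$$

*Proof.* (a) The pairs $(v,w)$ for which such a constant exists, uniformly in the data and in $z$, form an equivalence relation. It obeys rules 1 and 2. It also obeys rule 3, because for equally labelled edges
$$\|z_{e^+}-z_{e'^+}\|\le g_e(z)+\|z_{e^-}-z_{e'^-}\|+g_{e'}(z).$$
Hence it contains $\approx$. Under (F), choose an edge $e$ with label $i$ and use
$$\|z_\iota-T_iz_\iota\|\le\|z_\iota-z_{e^+}\|+g_e(z)+\|z_{e^-}-z_\iota\|.$$

(b) Write $(v,j)\sim(w,k)$ if there are a constant $C$ and a finite interval $J\ni j,k$ such that
$$\|z_v^j-z_w^k\|\le C\max_{l\in J}g(z^l)$$
for all data and all chains on $J$. This is an equivalence relation, invariant under shifts of the index. We have $(o,j)\sim(\iota,j+1)$, and $(e^-,j)\sim(e^+,j)$ if $\ell(e)=0$. As in (a),
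$$\ell(e)=\ell(e'),\quad(e^-,j)\sim(e'^-,k)\quad\Longrightarrow\quad(e^+,j)\sim(e'^+,k).\tag{9}$$

The relation "$(v,0)\sim(w,k)$ for some $k$" is therefore an equivalence relation obeying rules 1–3. By (F), there are integers $h(v)$ with $(v,0)\sim(\iota,h(v))$. We take $h(\iota)=0$ and $h(o)=1$. The set $\{k:(\iota,0)\sim(\iota,k)\}$ is a subgroup $d\mathbb Z$ with $d\ge0$, and
$$(v,j)\sim(w,k)\iff j+h(v)\equiv k+h(w)\pmod d.$$

Apply (9) with $j=-h(e^-)$ and $k=-h(e'^-)$. It shows that $h(e^+)-h(e^-)$ modulo $d$ depends only on $\ell(e)$. For label $0$ this residue is zero. Hence there is a homomorphism $\chi:\mathbb Z^m\to\mathbb Z/d\mathbb Z$ with $\chi(c(P))=h(o)-h(\iota)=1$ for every route $P$. It vanishes on differences of route counts, so $\chi=0$ by (L). Thus $d=1$ and $(o,0)\sim(\iota,0)$. The bound for $r$ now follows from (a). □

If $\Gamma\ne\emptyset$ and all $a_e>0$, then (7) shows that all gaps in (5) vanish at a fixed point of $W_a$. By Lemma 2.5(a),
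$$\text{(F)},\quad \Gamma\ne\emptyset,\quad\text{all }a_e>0\quad\Longrightarrow\quad Fix(W_a)=\Gamma.\tag{10}$$

**Lemma 2.6.** *Let $G'$ be a subscheme of $G$, or the empty graph.*

*(a) If $G'$ fails (F), there are consistent finite-dimensional data and a family $z$ with zero gaps on $G'$ such that $z_\iota=z_o\notin\Gamma$.*

*(b) If $G'$ is nonempty and fails (L), there are plane rotations with $\Gamma=\{0\}$ and a chain $(z^n)_{n\ge0}$ of families of unit vectors with zero gaps on $G'$.*

*Proof.* In both parts we put $z_v=z_\iota$ at the vertices outside $G'$.

(a) If a label $i\ge1$ is missing, take $H=\mathbb R$, $T_i=0$, all other mappings equal to $I$, and $z_v=1$.

Otherwise the folding of $G'$ has at least two classes. Let $H$ have an orthonormal basis $(\xi_q)$ indexed by the classes. Define
$$T_i(t\xi_{[e^-]})=t\xi_{[e^+]}\qquad(t\ge0,\ e\in G',\ \ell(e)=i).\tag{11}$$
Rule 3 makes $T_i$ well defined. It is nonexpansive because $\|t\xi_q-t'\xi_{q'}\|^2=t^2+t'^2-2tt'\mathbf 1_{q=q'}$. Extend it by (P3), and put $z_v=\xi_{[v]}$. Then $0\in\Gamma$. Some edge leaves the class $[\iota]$, and its label is nonzero by rule 2. Thus $z_\iota\notin\Gamma$.

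(b) There is a nontrivial homomorphism $\chi$ from $\mathbb Z^m$ to the unit circle of $\mathbb C$ that is trivial on the lattice in (L). Let $T_i$ be multiplication by the value of $\chi$ at the $i$th unit vector. Put $z_v=\chi(c(P_v))$, where $P_v$ is a path in $G'$ from $\iota$ to $v$. Two such paths give the same value, since they can be completed to routes by the same path. Now take $z^n_v=(z_o)^nz_v$. □

## 3. Weak convergence of Mann-type schemes

Let $a(n)$ be coefficient vectors for $G$, with flows $f_e(n)$, and write $W_n=W_{a(n)}$. In this section we study
$$x_{n+1}=W_nx_n,\qquad n\ge n_0.\tag{12}$$
We call $\{a(n)\}$ *regular* if at least one of the following holds.

- **(R1)** $\liminf_na_e(n)>0$ for every edge $e$.
- **(R2)** $\sum_n\|a(n+1)-a(n)\|_1<\infty$, and for any two edges $e,e'$, either $f_e(n)=O(f_{e'}(n))$ or $f_{e'}(n)=O(f_e(n))$.

Condition (R1) allows arbitrary oscillation. Condition (R2) covers all coefficients given by formulas in $n$ that involve real constants, arithmetic operations, $\exp$ and $\log$. Indeed, such functions are eventually monotone and pairwise comparable [13].

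Let $G_\infty$ consist of the edges with $\sum_nf_e(n)=\infty$.

Under (R2), call a set of edges *upward closed* if, together with $e$, it contains every $e'$ with $f_e=O(f_{e'})$. A nonempty upward closed set is a subscheme. To see this, note that if $e^-\ne\iota$, then $f_e$ is at most the total flow entering $e^-$. So $f_e=O(f_{e'})$ for a dominant edge $e'$ entering $e^-$. The same argument works forwards from $e^+$, and repeating it extends $e$ to a route within the set. In particular, $G_\infty$ is empty or a subscheme. Under (R1), $G_\infty=G$.

**Theorem 3.1.** *Let $G$ be a scheme with a regular coefficient sequence. The following are equivalent.*

*(i) For all consistent data, every $n_0$ and every $x_{n_0}$, the sequence (12) converges weakly to a point of $\Gamma$.*

*(ii) Statement (i) holds for finite-dimensional data.*

*(iii) $G_\infty$ satisfies (F) and (L).*

*If $G_\infty=G$, the equivalence remains true with $n_0$ restricted to $0$.*

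*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. Lemma 2.6 gives finite-dimensional data and a bounded chain $z^n$ with zero gaps on $G_\infty$ and $\operatorname{dist}(z_\iota^n,\Gamma)=\rho>0$. In case (a) the chain is constant. Start at $x_{n_0}=z_\iota^{n_0}$. By (8),
$$\|x_n-z_\iota^n\|\le C\sum_{k\ge n_0}\sum_{e\notin G_\infty}f_e(k).$$
The right side is less than $\rho/2$ for large $n_0$, and is zero if $G_\infty=G$. Thus (ii) fails.

Now assume (iii). Let $y^n$ be the family (5) at step $n$, and let $D_n$ be the corresponding quantity $D$. The $y^n$ form a chain. By (7),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n\qquad(p\in\Gamma).\tag{13}$$
So $\lim\|x_n-p\|$ exists, the $y^n_v$ are bounded, and $\sum D_n<\infty$. By (P2), it suffices to show that every weak cluster point lies in $\Gamma$.

*Case 1: (R1) holds.* Then $g(y^n)\to0$. Lemma 2.5(b) gives $r(x_n)\to0$, and (P1) applies.

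*Case 2: (R2) holds.* Divide the edges of $G_\infty$ into groups whose flows have the same order, and list the groups by decreasing order. Let $G_k$ be the union of the first $k$ groups. This gives subschemes $G_1\subset\dots\subset G_K=G_\infty$, and we let $G_0=\emptyset$. Put
$$\varepsilon_k(n)=\min_{e\in G_k}f_e(n),\qquad g_k(n)=\max_{e\in G_k}g_e(y^n).$$
Then
$$\sum_n\varepsilon_k(n)=\infty,\qquad\varepsilon_k(n)g_k(n)^2\le D_n,\qquad f_e=O(\varepsilon_k)\ \text{ for }e\notin G_{k-1}.\tag{14}$$

*Step 1. The numbers $s_n=\|x_{n+1}-x_n\|$ tend to zero.* Induction along (5) shows that $W_ax$ is Lipschitz in $a$, uniformly for bounded $x$. Hence
$$s_{n+1}\le s_n+C\|a(n+1)-a(n)\|_1,$$
and $\lim s_n$ exists.

Take $M$ from Lemma 2.5 for $G_\infty$, and put $\tilde\varepsilon(n)=\min_{|j|\le M}\varepsilon_K(n+j)$. The sequence $\varepsilon_K$ has bounded variation, being a Lipschitz function of $a(n)$. So $\sum(\varepsilon_K(n)-\tilde\varepsilon(n))<\infty$, and therefore $\sum\tilde\varepsilon(n)=\infty$. On the other hand,
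$$\sum_{n\ge n_0+M}\tilde\varepsilon(n)\max_{|j|\le M}g_K(n+j)^2\le(2M+1)\sum_nD_n<\infty.$$
Thus the maximum tends to zero along a subsequence. Lemma 2.5(b) gives $\liminf s_n=0$, so $s_n\to0$.

*Step 2. Intermediate solution sets.* Let $V_k$ be the mapping defined by $G_k$ with some fixed positive coefficients. Put $Z_k=Fix(V_k)$ and $Z_0=H$. By (10), $Z_K=\Gamma$.

If $q\in Z_{k-1}$, there is a family with $z_\iota=z_o=q$ and zero gaps on $G_{k-1}$. Extend it arbitrarily to $G$. Then (8) and (14) give
$$\|W_nq-q\|\le C_q\,\varepsilon_k(n)\quad\text{for large }n.\tag{15}$$
Applying (8) to the scheme $G_k$ and the family $y^n$, we also obtain
$$\|V_kx_n-x_n\|\le|G|\,g_k(n)+s_n.\tag{16}$$

*Step 3. Passing from $Z_{k-1}$ to $Z_k$.* Call $(q,\rho)$ a *cluster pair* if $x_{n_i}\rightharpoonup q$ and $\|x_{n_i}-q\|\to\rho$ for some $n_i\to\infty$. We claim that if $q\in Z_{k-1}$, there is a cluster pair $(q',\rho')$ with $q'\in Z_k$ and $\rho'\le\rho$.

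Put $t_i=1/i+\sum_{n\ge n_i}D_n$, so that $t_i\to0$. Let $l_i$ be the first $n\ge n_i$ with $g_k(n)\le t_i^{1/4}$. It exists by (14), and
$$\sum_{n_i\le n<l_i}\varepsilon_k(n)\le t_i^{-1/2}\sum_{n\ge n_i}D_n\le t_i^{1/2}.$$
By (15) and nonexpansiveness, for large $i$,
$$\|x_{l_i}-q\|\le\|x_{n_i}-q\|+C_qt_i^{1/2}.$$
A subsequence of $\{x_{l_i}\}$ defines a cluster pair $(q',\rho')$. By (16) and (P1), $q'\in Z_k$. Along this subsequence,
$$\rho'^2+\|q'-q\|^2=\lim\|x_{l_i}-q\|^2\le\rho^2,$$
which proves the claim.

*Step 4. Conclusion.* Every weak cluster point $q$ belongs to a cluster pair $(q,\rho)$. Applying Step 3 $K$ times gives $p\in\Gamma$ with $\lim_n\|x_n-p\|\le\rho$. Along the subsequence defining $(q,\rho)$, the square of this limit equals $\rho^2+\|q-p\|^2$. Hence $q=p\in\Gamma$. □

**Corollary 3.2.** *Fix $\lambda>0$ and $\sigma\in(0,1/\lambda)$, and suppose that the coefficients of (2) are regular. Then (2) converges weakly to a solution, for every consistent problem with $\|A\|^2=\lambda$ and from every starting index and point, if and only if*
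$$\sum_n(1-\alpha_n)\beta_n(1-\beta_n)=\infty\quad\text{and}\quad\sum_n\alpha_n\gamma_n(1-\gamma_n)=\infty.$$

*Proof.* A route consists of one of two edges from $\iota$ to $y$, carrying $I$ or $\tilde S$, followed by one of four paths. These paths apply $I$, $T$, $U$ and $UR$. Their first edges have flows
$$(1-\alpha_n)(1-\beta_n),\quad(1-\alpha_n)\beta_n,\quad\alpha_n(1-\gamma_n),\quad\alpha_n\gamma_n.$$
Since the flows are comparable, the stated condition says that all four are nonsummable. In that case $G_\infty=G$. The edges with label $0$ then connect all vertices, and the differences of route counts generate $\mathbb Z^4$. Otherwise at most three of the four paths survive in $G_\infty$, and its lattice has rank at most $3$. □

**Example 3.3.** Both schemes in (4) satisfy (L). In the first, two edges labelled $1$ leave $\iota$, and rule 3 merges the middle vertex with $o$. In the second, the middle vertex remains a separate class.

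For a less evident case, let $k\ge0$ and consider
$$y_n=\tfrac12(x_n+T_1x_n),\qquad x_{n+1}=\tfrac12(T_2y_n+T_1T_2^ky_n).$$
Condition (F) always holds, and the lattice is $\mathbb Z\times(k-1)\mathbb Z$. So this iteration solves every consistent problem exactly when $k\in\{0,2\}$. By the next theorem, its Halpern version works for every $k$.

## 4. Strong convergence of Halpern-type schemes

We now fix $u,x_0\in H$ and consider
$$x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n,\qquad n\ge0.\tag{17}$$

**Theorem 4.1.** *Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Let $\{a(n)\}$ be any coefficient sequence.*

*(a) Suppose that a subscheme $G'$ satisfies (F) and $f_e(n)/\alpha_n\to\infty$ for all $e\in G'$. Then, for all consistent data and all $u,x_0$, the sequence (17) converges strongly to $P_\Gamma u$.*

*(b) Suppose that each ratio $f_e(n)/\alpha_n$ is bounded or tends to infinity, and let $G_\alpha$ consist of the edges of the second kind. Then the conclusion of (a) holds if and only if $G_\alpha$ satisfies (F). If (F) fails, there are consistent finite-dimensional data and an anchor $u$ for which no sequence (17) converges to a point of $\Gamma$.*

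*Proof.* (a) After a translation we may assume $P_\Gamma u=0$. Then $\langle u,q\rangle\le0$ for all $q\in\Gamma$. All iterates lie in the ball $B$ with centre $0$ and radius $\rho=\max\{\|u\|,\|x_0\|\}$. Define $D_n$ as before, and put $b_n=\|x_n\|^2$. By (7),
$$b_{n+1}\le(1-\alpha_n)(b_n-D_n)+2\alpha_n\langle u,x_{n+1}\rangle.\tag{18}$$

Let $V$ be the mapping defined by $G'$ with fixed positive coefficients. Then $Fix(V)=\Gamma$ by (10). If $g_n$ is the largest gap on $G'$ at step $n$, then (8) and the hypothesis give
$$\|x_{n+1}-Vx_n\|\le2\rho\alpha_n+|G|g_n,\qquad D_n\ge K_n\alpha_ng_n^2,\quad\text{where }K_n\to\infty.\tag{19}$$

We use the classical estimate for the means $M_Nx=\frac1N\sum_{j=0}^{N-1}V^jx$ that underlies Baillon's theorem [1]. For $x\in B$ and $w=M_Nx$, sum the inequalities $\|V^{j+1}x-Vw\|^2\le\|V^jx-w\|^2$ over $0\le j<N$. This yields
$$N\|w-Vw\|^2\le\|x-Vw\|^2\le4\rho^2.$$
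By (P1), $\limsup_N\sup_{x\in B}\langle u,M_Nx\rangle\le0$.

Given $\eta>0$, fix $N$ for which this supremum is at most $\eta$. As in the Poisson equation method of averaging theory, introduce the corrector
$$\psi(x)=\kappa+\sum_{j=1}^N\Big(1-\frac jN\Big)\langle u,V^jx\rangle,$$
where the constant $\kappa$ makes $\psi\ge0$ on $B$. The function $\psi$ is Lipschitz and bounded on $B$, and
$$\psi(x)-\psi(Vx)=\langle u,Vx\rangle-\langle u,M_NVx\rangle.$$
Together with (19), this gives
$$\langle u,x_{n+1}\rangle\le\eta+\psi(x_n)-\psi(x_{n+1})+C(\alpha_n+g_n).$$
Moreover,
$$2C\alpha_ng_n-(1-\alpha_n)D_n\le\frac{C^2\alpha_n}{(1-\alpha_n)K_n}=o(\alpha_n).$$
Hence (18) implies, for large $n$,
$$b_{n+1}\le(1-\alpha_n)b_n+3\eta\alpha_n+2\alpha_n\big(\psi(x_n)-\psi(x_{n+1})\big).$$
Put $b'_n=b_n+2\alpha_n\psi(x_n)$. For large $n$,
$$b'_{n+1}\le(1-\alpha_n)b'_n+4\eta\alpha_n+C|\alpha_{n+1}-\alpha_n|.$$
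Applying (P5) to $\max\{b'_n-4\eta,0\}$ gives $\limsup b_n\le4\eta$. Since $\eta$ was arbitrary, $x_n\to0$.

(b) By conservation of flow, $G_\alpha$ is empty or a subscheme, as in Section 3. So sufficiency follows from (a).

If (F) fails, take the data and the family $z$ of Lemma 2.6(a), and let $u=z_\iota=z_o\notin\Gamma$. Suppose that $x_n\to p\in\Gamma$. Then $y_v^n\to p$ for every $v$.

Along each route of $G_\alpha$, the distance $\|z_v-p\|$ is nonincreasing and has equal values at the two ends. Also $z_v=u$ outside $G_\alpha$. Thus $\|z_v-p\|=\|u-p\|$ for all $v$. Consequently every bracket in the middle sum of (8) tends to zero. The brackets for $e\in G_\alpha$ are nonpositive, and the other edges have flow $O(\alpha_n)$. It follows that
$$\|x_{n+1}-u\|\le(1-\alpha_n)\|x_n-u\|+o(\alpha_n).$$
By (P5), $x_n\to u$, a contradiction. □

**Corollary 4.2.** *Let $0<\delta\lambda<1$, let $\beta_n\in[0,1)$, and let $\{\alpha_n\}$ be as in Theorem 4.1. If $\alpha_n/(1-\beta_n)\to0$ and (1) is consistent, then (3) converges strongly to the solution nearest to $u$. If $1-\beta_n=O(\alpha_n)$, then (3) fails to converge to a solution for some consistent problem and some $u$.*

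*Proof.* The scheme consists of an edge carrying $T$, followed by two parallel edges carrying $I$ and $\tilde S$. It satisfies (F). The edge carrying $\tilde S$ has flow $(1-\beta_n)\delta\lambda$, and the other two flows are bounded away from zero. Apply Theorem 4.1. □

In particular, the bounded variation condition on $\{\beta_n\}$ in [24] is unnecessary.

## 5. Rates of convergence of Mann-type schemes

For a scheme and a coefficient sequence, consider (12) with $n_0=0$. Let $\mathcal R_n$ be the supremum of $r(x_n)$ over all consistent data and all $x_0$ with $\operatorname{dist}(x_0,\Gamma)\le1$.

When the mappings are linear, $W_a$ is the expectation of their product along the random route. We use this in both lower bounds.

**Theorem 5.1.** *(a) If $m\ge2$, then every scheme and every coefficient sequence satisfy*
$$\mathcal R_n\ge\frac{n^{-1/4}}{6\sqrt{|G|}}\qquad(n\ge1).$$

*(b) If $G$ satisfies (F) and (L) and the coefficients are constant and positive, then*
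$$\mathcal R_n\le Cn^{-1/4}\quad(n\ge1),\qquad\sum_nr(x_n)^2\le C\operatorname{dist}(x_0,\Gamma)^2,$$
*where $C$ depends only on $G$ and the coefficients.*

*Proof.* (a) On $\ell^2(\{0,1,\dots\})$ let $(T_1x)(k)=x(k+1)$. For $i\ge2$, let $T_ix$ be $T_1x$ with its zeroth coordinate replaced by $0$. Then $0\in\Gamma$ and
$$r(x)\ge\tfrac12\|T_1x-T_2x\|=\tfrac12|x(1)|.$$
On the coordinates $k\ge1$ all these mappings act alike. Hence $x_n(1)=\mathbb E\,x_0(1+X)$, where $X$ counts the nonzero labels on $n$ independent random routes, one for each step. The variance of $X$ is at most $n|G|^2$. Put
$$J=\{k\ge1:|k-1-\mathbb EX|\le2|G|\sqrt n\},\qquad x_0=|J|^{-1/2}\mathbf 1_J.$$
Then $|J|\le5|G|\sqrt n$, and Chebyshev's inequality gives $x_n(1)\ge\frac34|J|^{-1/2}$. The claim follows because $3/(8\sqrt5)>1/6$.

(b) By scaling, assume $\|x_0-p\|\le1$ with $p\in\Gamma$. Put $s_n=\|x_{n+1}-x_n\|$. Both $s_n$ and $r(x_n)$ are at most $2$. For $n\ge M$, Lemma 2.5(b) gives
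$$s_n^2+r(x_n)^2\le C\sum_{|j|\le M}D_{n+j}.\tag{20}$$
Since $\sum D_n\le1$, we get $\sum(s_n^2+r(x_n)^2)\le C$. The sequence $s_n$ is nonincreasing, so $s_n\le C(n+1)^{-1/2}$. By (13), $D_n\le2s_n$. Substituting this in (20) completes the proof. □

Thus the best of the first $n$ iterates has residual $O(n^{-1/2})$, while the last one can be much worse. With varying coefficients, the last iterate may have no uniform rate at all.

**Theorem 5.2.** *Let $a,a'$ be positive coefficient vectors such that $\tau(a),\tau(a')\in\mathbb R^m$ are linearly independent. There is a sequence $a(n)\in\{a,a'\}$ for which $\limsup_n\mathcal R_n>0$.*

*Proof.* Choose $\mu,\mu'\in\mathbb R^m$ with
$$\tau(a)\cdot\mu=\tau(a')\cdot\mu'=1,\qquad\tau(a)\cdot\mu'=\tau(a')\cdot\mu=0.$$
Below, $C$ depends only on $G,\mu,\mu'$. For integers $N,K\ge1$, put $N_j=2^jN$ and $\theta_j=\pi/(2N_j)$ for $1\le j\le K$.

Let $\xi_0,\dots,\xi_K$ be the standard basis of $\mathbb R^{K+1}$. Define skew operators $J_j$ by $J_j\xi_j=\xi_{j-1}$ and $J_j\xi_{j-1}=-\xi_j$, with $J_j=0$ on the other basis vectors. Set
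$$B=\sum_{j\text{ odd}}\theta_jJ_j,\qquad B'=\sum_{j\text{ even}}\theta_jJ_j,\qquad T_i=\exp(\mu_iB+\mu_i'B').$$
The $T_i$ are orthogonal, and $\|B\|,\|B'\|\le\theta_1<1$.

Let $x$ be a unit vector in the span of $\xi_{j-1}$ and $\xi_j$. Any product of at least two factors from $\{B,B'\}$ maps $x$ to a vector of norm at most $(2\theta_j)(4\theta_j)$. The power series of $W_a$ in $B,B'$ begins with $I+B$, and that of $W_{a'}$ begins with $I+B'$. The absolute values of their coefficients sum to at most $C$. Therefore
$$\|W_ax-e^Bx\|+\|W_{a'}x-e^{B'}x\|\le C\theta_j^2.\tag{21}$$

Define a block of steps $\omega_K$ as follows. For $j=K,K-1,\dots,1$, perform $N_j$ steps with $a$ if $j$ is odd and with $a'$ if $j$ is even. If $W_a,W_{a'}$ were replaced by $e^B,e^{B'}$, stage $j$ would rotate $\xi_j$ to $\xi_{j-1}$ within their plane. By (21) and nonexpansiveness, $\omega_K$ sends $\xi_K$ to within $C\sum_jN_j\theta_j^2\le C\theta_1$ of $\xi_0$.

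Any $l$ preliminary steps with $a$ or $a'$ move $\xi_K$ by at most $Cl\theta_K$. This is at most $\theta_1$ when $K$ is large compared with $l$. So, starting from $x_0=\xi_K$, these steps followed by $\omega_K$ end at a point $x$ with $\|x-\xi_0\|\le C\theta_1$.

Fix $i$ with $\mu_i\ne0$. Since $B\xi_0=-\theta_1\xi_1$, $B'\xi_0=0$ and $\|I-T_i\|\le C\theta_1$,
$$r(x)\ge|\mu_i|\theta_1-C\theta_1^2.$$
Fix $N$ so that the right side is positive. It does not depend on $K$. The concatenation $\omega_{K_1}\omega_{K_2}\cdots$, with $K_1,K_2,\dots$ growing sufficiently fast, is the required sequence. □

This applies to (2) with constant $\alpha_n,\gamma_n\in(0,1)$ and with $\beta_n$ taking two values in $(0,1)$. Hence the hypotheses of [24, Theorem 3.1] imply no uniform rate for $r(x_n)$.

## 6. Schemes without a common fixed point

In this section $\Gamma$ may be empty. We fix a scheme in which every label $1,\dots,m$ occurs, and a positive coefficient vector $a$. Write $W=W_a$ and $\tau_i=\tau_i(a)$.

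Bauschke and Moursi [4, Theorems 4.1 and 5.1] computed $\overline{\operatorname{ran}}(I-W)$ for convex combinations, and for compositions in which all factors but one are averaged. Both kinds of scheme satisfy (F). The next theorem shows that (F) is the exact condition.

**Theorem 6.1.** *The following are equivalent.*

*(i) $G$ satisfies (F).*

*(ii) $Fix(W)=\Gamma$ for all consistent data.*

*(iii) For all data, $\overline{\operatorname{ran}}(I-W)=\overline{\sum_i\tau_i\operatorname{ran}(I-T_i)}$.*

*Proof.* The equivalence of (i) and (ii) follows from (10), Lemma 2.6(a) and (8).

Assume (i). By (5) and (6), $x-Wx=\sum_ef_e(I-T_e)y_{e^-}$. Together with (P4), this gives the inclusion $\subset$ in (iii).

For the reverse inclusion, take any points $p_i$, and put $w_i=p_i-T_ip_i$ and $w=\sum_i\tau_iw_i$. Expanding $\|T_iy-T_ip_i\|^2\le\|y-p_i\|^2$ gives
$$\|T_iy\|^2-\|y\|^2\le2\langle T_iy-y,p_i\rangle-2\langle T_iy,w_i\rangle+\|p_i\|^2.$$
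Put $\Delta=\|x-Wx\|$ and use (7) with $p=0$. With $C$ independent of $x$, we get
$$\Delta^2+D-2\langle x,x-Wx\rangle\le C+2\sum_{i=1}^m\sum_{\ell(e)=i}f_e\big(\langle T_iy_{e^-}-y_{e^-},p_i\rangle-\langle T_iy_{e^-},w_i\rangle\big).\tag{22}$$
By Lemma 2.5(a), all the points $y_{e^-}$ and $T_ey_{e^-}$ lie within $C(\sqrt D+\Delta)$ of $x$. So the right side of (22) is at most $C(1+\sqrt D+\Delta)-2\langle x,w\rangle$. The terms $\Delta^2+D$ absorb $C(\sqrt D+\Delta)$, leaving
$$\langle x,x-Wx-w\rangle\ge-C\qquad\text{for all }x\in H.\tag{23}$$

We finish with the argument of Brezis and Haraux [5]. For $t>0$, the contraction principle gives $x_t$ with $(1+t)x_t=Wx_t+w$. By (23), $t\|x_t\|^2\le C$. Hence
$$\|x_t-Wx_t-w\|=t\|x_t\|\le\sqrt{Ct}\to0\qquad(t\downarrow0).$$
This proves (iii).

If (i) fails, take the mappings (11). Letting $t\to\infty$ in $\|T_ey-t\xi_{[e^+]}\|^2\le\|y-t\xi_{[e^-]}\|^2$ gives
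$$\langle T_ey,\xi_{[e^+]}\rangle\ge\langle y,\xi_{[e^-]}\rangle\qquad(y\in H).\tag{24}$$
Induction along (5) yields $\langle x-Wx,\xi_{[\iota]}\rangle\le0$ for all $x$. But some edge, with a label $i\ge1$, leads from $[\iota]$ to another class $q$. The vector $\tau_i(\xi_{[\iota]}-\xi_q)$ then belongs to the right side of (iii) and not to the left side. □

Call the scheme *balanced* if, for every label $i\ge1$ and every folding class $q$,
$$\sum_{\ell(e)=i,\ e^+\in q}f_e=\sum_{\ell(e)=i,\ e^-\in q}f_e.$$
For a mapping $T$, put $\nu(T)=\inf_x\|x-Tx\|$.

**Theorem 6.2.** *The following are equivalent.*

*(i) The scheme is balanced.*

*(ii) $\nu(W)\le\sum_i\tau_i\nu(T_i)$ for all data.*

*(iii) $\nu(W)=0$ whenever each $T_i$ has a fixed point.*

*Proof.* Assume (i), and first let $T_ip_i=p_i$ for each $i$. Choose one vertex in each class $q$, and let $Y_q$ be its value in (5). By Lemma 2.5(a), $T_ey_{e^-}-y_{e^-}$ differs from $Y_{[e^+]}-Y_{[e^-]}$ by at most $C(\sqrt D+\Delta)$. Balance gives
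$$\sum_{\ell(e)=i}f_e\big(Y_{[e^+]}-Y_{[e^-]}\big)=0.$$
So (22), with all $w_i=0$, again implies (23) with $w=0$. As before, $\nu(W)=0$.

In general, take any points $p_i$ and put $w_i=p_i-T_ip_i$. The mapping $T_i+w_i$ fixes $p_i$. By (8), replacing each $T_i$ with $T_i+w_i$ changes $Wx$ by at most $\sum_i\tau_i\|w_i\|$. Hence $\nu(W)\le\sum_i\tau_i\|w_i\|$, which proves (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then the folding has at least two classes. Denote the mappings (11) by $\hat T_i$, and put
$$b_i=\sum_{\ell(e)=i}f_e\big(\xi_{[e^+]}-\xi_{[e^-]}\big),\qquad T_ix=b_i+\hat T_i(x-b_i).$$
Each $T_i$ fixes $b_i$, and some $b_i$ is nonzero. For an edge with label $i$, (24) gives
$$\langle T_iy,\xi_{[e^+]}\rangle\ge\langle y,\xi_{[e^-]}\rangle+\langle b_i,\xi_{[e^+]}-\xi_{[e^-]}\rangle.$$
Using (5), and (6) with $\phi(v)=\langle y_v,\xi_{[v]}\rangle$, we obtain
$$\langle Wx-x,\xi_{[\iota]}\rangle\ge\sum_i\|b_i\|^2>0\qquad\text{for all }x.$$
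Thus (iii) fails. □

**Corollary 6.3.** *Let $\alpha,\beta\in(0,1)$ and $W=(\beta T_1+(1-\beta)T_2)\circ(\alpha T_1+(1-\alpha)T_2)$. Then $\nu(W)=0$ for all nonexpansive $T_1,T_2$ that each have a fixed point if and only if $\alpha=\beta$.*

*Proof.* The middle vertex forms its own folding class. Label $1$ carries flow $\alpha$ into it and $\beta$ out of it, and label $2$ carries the complementary flows. □

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A, **280** (1975), 1511–1514.

[2] H. H. Bauschke, *The composition of projections onto closed convex sets in Hilbert space is asymptotically regular*, Proc. Amer. Math. Soc., **131** (2003), 141–146.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

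[4] H. H. Bauschke and W. M. Moursi, *On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings*, Found. Comput. Math., **20** (2020), 1653–1666. Theorem numbers refer to arXiv:1809.01196.

[5] H. Brezis and A. Haraux, *Image d'une somme d'opérateurs monotones et applications*, Israel J. Math., **23** (1976), 165–186.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18** (2002), 441–453.

[7] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algor., **8** (1994), 221–239.

[8] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[9] J. Chen, D. Wu and C. Zhang, *A new iterative scheme of modified Mann iteration in Banach space*, Abstr. Appl. Anal., **2014** (2014), Art. ID 264909.

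[10] P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., **425** (2015), 55–70.

[11] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757–772.

[12] C. W. Groetsch, *A note on segmenting Mann iterates*, J. Math. Anal. Appl., **40** (1972), 369–372.

[13] G. H. Hardy, *Orders of Infinity*, Cambridge University Press, 1910.

[14] S. Imnang and S. Suantai, *A new iterative method for common fixed points of a finite family of nonexpansive mappings*, Int. J. Math. Math. Sci., **2009** (2009), Art. ID 391839.

[15] R. Kannan and A. Bachem, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput., **8** (1979), 499–507.

[16] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

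[17] P. K. F. Kuhfittig, *Common fixed points of nonexpansive mappings by iteration*, Pacific J. Math., **97** (1981), 137–139.

[18] G. Nelson and D. C. Oppen, *Fast decision procedures based on congruence closure*, J. ACM, **27** (1980), 356–364.

[19] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., **67** (1979), 274–276.

[20] S. Reich and R. Zalas, *A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space*, Numer. Algor., **72** (2016), 297–323.

[21] J. R. Stallings, *Topology of finite graphs*, Invent. Math., **71** (1983), 551–565.

[22] W. Takahashi and T. Tamura, *Convergence theorems for a pair of nonexpansive mappings*, J. Convex Anal., **5** (1998), 45–56.

[23] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491.

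[24] D. Wu and M. Postolache, *Two iterative algorithms for solving the split common fixed point problems*, Filomat, **34** (2020), 4375–4386.

[25] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
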